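\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fmin}{F_{\min}}
\newcommand{\Bmax}{B_{\max}}
\newcommand{\wt}[1]{\widetilde{#1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{A Fourth-Root Law for the Lower-Level Work\\ of Bilevel Learning with Least-Squares Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
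Accelerated hypergradient descent spends about $\Gamma^{1/2}$ lower-level solves on a bilevel problem whose upper-level condition number has the a priori bound $\Gamma$. We show that for the least-squares loss of supervised learning the optimal exponent is $1/4$. Work is counted in lower-level gradients and Hessian-vector products, and $\kappa$ is the lower-level condition number. For a jointly quadratic lower level and a strongly convex upper-level regularizer, relative accuracy $\eps\le\kappa^{-10}$ is reached with $\bigO(\chi\log(1/\eps))$ work, where $\chi=\min\{\sqrt{\kappa}\,\Gamma^{1/4},\kappa\}$. For smooth, strongly convex, nonlinear lower levels and nonconvex upper levels, an $\eps$-stationary point is reached with $\tO(\chi\rho\Delta/\eps^2)$ work once $\eps$ is small. Here $\Delta$ is the initial gap, $\rho$ bounds the curvature not explained by the Gauss--Newton matrix, and $\Gamma$ is measured relative to $\rho$. Both bounds also cover mixed-derivative products when $\Gamma\le\kappa^2$. In high dimension and for $\kappa,\Gamma\ge100$, we prove the first bound optimal among randomized algorithms, and the second optimal up to logarithms among deterministic ones. With unit smoothness constants, the second bound is $\tO(\kappa\Delta/\eps^2)$ if the lower level is jointly quadratic or the training residual stays below $1/(4\kappa)$. General losses are known to require order $\kappa^{5/2}\Delta/\eps^2$.
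\end{abstract}

\section{Introduction}
We study the total cost of solving the bilevel problem
\begin{subequations}\label{eq_problem}
\begin{align}
 &\min_{\theta\in\R^n} F(\theta):=f(x^*(\theta))+r(\theta),\\
 \text{s.t.}\quad &x^*(\theta):=\argmin_{x\in\R^d} g(x,\theta),
\end{align}
\end{subequations}
where $g$ is smooth and strongly convex in $x$, with condition number $\kappa$. The case we have in mind is supervised learning of a variational model. There $f(x)=\frac12\|x-x^\dagger\|^2$ for a known ground truth $x^\dagger$, and both $n$ and $d$ may be very large. Several training pairs are covered by stacking their variables into one vector.

Ehrhardt and Roberts \cite{ER} showed that two common ways of approximating the hypergradient $\nabla F$ are one procedure: an inexact lower-level solve followed by an inexact adjoint solve. They compare bilevel methods by their \emph{work}, the total number of lower-level gradients and Hessian-vector products. In their denoising experiment the loosest tolerances give the best result within the budget. This raises two questions. What is the least work with which \eqref{eq_problem} can be solved? How much of it should go into each upper-level step?

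A solve costs about $\sqrt\kappa$ units of work per digit of accuracy. If the upper level has condition number $\Gamma$, accelerated hypergradient descent takes about $\sqrt\Gamma$ steps, for a total of about $\sqrt\kappa\sqrt\Gamma$. For general losses this product cannot be improved \cite{CJZ}. We show that for the least-squares loss the correct quantity is
\begin{align}\label{eq_chi_ls}
 \chi=\min\{\sqrt\kappa\,\Gamma^{1/4},\ \kappa\},
\end{align}
with $\Gamma$ the usual a priori bound on the upper-level condition number (Section~\ref{sec_background}). We prove the following.
\begin{itemize}
 \item If $g$ is jointly quadratic and $r\ge0$ is strongly convex, then $\tO(\chi)$ work gives a point whose objective is within a factor $1+\eps$ of the optimum (Theorem~\ref{thm_upper}). For $\Gamma\le\kappa^2$ this bound also covers products with the mixed derivative of $g$. For larger $\Gamma$ those products are not charged.
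 \item For smooth nonlinear $g$, nonconvex $F$ and small $\eps$, an $\eps$-stationary point costs $\tO(\chi\rho\Delta/\eps^2)$ work (Theorem~\ref{thm_nonlinear}). Here $\Delta$ is the initial gap, and $\rho$ bounds the part of $\nabla^2F$ that the Gauss--Newton matrix does not dominate.
 \item In high dimension and for $\kappa,\Gamma\ge100$, these bounds are sharp. The first is optimal up to an absolute constant among randomized algorithms when $\eps\le\kappa^{-10}$ (Theorem~\ref{thm_lower}). The second is optimal up to logarithms among deterministic algorithms that access $g$ and $r$ through oracles (Theorem~\ref{thm_lower_nc}).
\end{itemize}

\subsection{Existing work}
Inexact hypergradient descent with prescribed tolerances was analyzed in \cite{Pedregosa}. The a posteriori bounds of \cite{ER} led to adaptive tolerances in \cite{Salehi}. A Gauss--Newton model is used for derivative-free bilevel learning in \cite{ER21}. All of these methods solve the lower-level problem to some tolerance at every step. One-shot methods instead aim for a total cost that is a bounded multiple of one solve, a goal known as bounded retardation \cite{HamdiGriewank}.

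The dependence of bilevel complexity on $\kappa$ was studied in \cite{JiLiang} and, most sharply, by Chen, Ji and Zhang \cite{CJZ}. With unit smoothness constants, the upper bound for finding an $\eps$-stationary point is $\tO(\kappa^{7/2}\eps^{-2})$. For quadratic lower levels and general losses, \cite{CJZ} proves deterministic lower bounds of order $\kappa^{5/2}\eps^{-2}$ in the nonconvex case and $\sqrt\kappa\sqrt\Gamma$ in the strongly convex case. Both are tight up to logarithms. Our bounds are smaller because the loss is well conditioned in the lower-level variable.

The ingredients of our algorithms are known. Accelerating a Fenchel dual is standard \cite{BeckTeboulle}, and for $\Gamma\ge\kappa^2$ our quadratic method is just that. Chebyshev preconditioning of a linear constraint is used in \cite{Scaman,Salim}. We precondition with a shifted Hessian, as Pearson and Wathen \cite{PearsonWathen} do for distributed optimal control. In their setting the mixed derivative is essentially the identity and the shift yields a bounded condition number. For a general mixed derivative it does not, and we use the shift to make each step cheaper. Our nonlinear method is of Levenberg--Marquardt type \cite{NocedalWright}. Accelerated solution of the subproblems in such methods and in proximal point methods, which gives the exponent $1/2$, is analyzed in \cite{DrusvyatskiyPaquette,CarmonAcc}.

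Our lower bounds use two established techniques. One reduces randomized matrix-vector algorithms to block Krylov methods \cite{Chewi,DEM}. The other uses chains of coordinates hidden by a rotation \cite{NY,CarmonLB}, nested as in \cite{LiTian,CJZ}.

\subsection{Contributions}
The main contribution is the rate \eqref{eq_chi_ls} with matching lower bounds. For $\Gamma\le\kappa^2$, the quadratic method takes about $\sqrt\Gamma$ steps, as hypergradient descent does, but spends only about $\sqrt\kappa\,\Gamma^{-1/4}$ work on each. A harder upper-level problem therefore calls for \emph{fewer} inner iterations per step. The method also carries a computable bound on the upper-level optimality gap. The lower bounds come from a $2\times2$ block construction that hides a linear system of condition number about $\chi^2$ in a lower-level Hessian of condition number $\kappa$.

In the quadratic case we allow any smooth, strongly convex loss whose condition number $\kappa_f$ is at most $\Gamma$. The rate then contains $(\kappa_f\Gamma)^{1/4}$, which connects \eqref{eq_chi_ls} to the known rate for general losses. In the nonlinear case the gain depends on $\rho$, and it can vanish when the training residual is large. Section~\ref{sec_special} makes this precise.

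Section~\ref{sec_background} gives the assumptions and the cost model. Section~\ref{sec_quadratic} treats quadratic lower levels, Section~\ref{sec_nonlinear} treats nonlinear ones, and Section~\ref{sec_lower} proves the lower bounds.

\subsection{Notation}
Norms are Euclidean or induced by the Euclidean norm, and $\|u\|_H^2:=u^THu$. We write $A:=\partial_{xx}g\in\R^{d\times d}$, $B:=\partial_x\partial_\theta g\in\R^{d\times n}$ and $J(\theta):=\partial x^*(\theta)$. Thus $J(\theta)=-A^{-1}B$, evaluated at $(x^*(\theta),\theta)$. The convex conjugates of $f$ and $r$ are $f^*$ and $r^*$, and $\Fmin:=\inf F$. The symbols $\bigO,\Omega,\Theta$ hide absolute constants, and $\tO$ also hides logarithms.

\section{Background}\label{sec_background}
The first assumption is in force throughout.

\begin{assumption}\label{ass_basic}
The function $g$ is twice continuously differentiable, with $0\prec\mu I\preceq A\preceq LI$ and $\|B\|\le\Bmax$ everywhere. We set $\kappa:=L/\mu$ and $\sigma:=\Bmax/\mu$, so that $\|J\|\le\sigma$.
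\end{assumption}

We consider two classes of problems.

\begin{assumption}[Quadratic lower level]\label{ass_quadratic}
We have $g(x,\theta)=\frac12x^TAx+x^T(B\theta-b)$. The loss $f\ge0$ is $\mu_f$-strongly convex with $L_f$-Lipschitz gradient, and $\kappa_f:=L_f/\mu_f$. The function $r:\R^n\to[0,\infty]$ is proper, closed and $\beta$-strongly convex with $\beta>0$. Finally,
\[ \Gamma\ge\max\{\kappa_f,\ L_f\sigma^2/\beta\}. \]
\end{assumption}

Here $L_f\sigma^2$ is the a priori Lipschitz constant of $\nabla(f\circ x^*)$. The function $r$ may include constraints and nonsmooth penalties.

\begin{assumption}[Nonlinear lower level]\label{ass_nonlinear}
We have $f(x)=\frac12\|x-x^\dagger\|^2$, so that $\kappa_f=1$. The map $\partial_xg$ is twice continuously differentiable in $(x,\theta)$, with second derivative of norm at most $T$. The function $r$ is twice continuously differentiable with $\|\nabla^2r\|\le L_r$. We are given $\theta_0$, a finite $\Delta\ge F(\theta_0)-\Fmin$, and $\rho>0$ such that
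\begin{align}\label{eq_rho}
 \bigl|u^T\nabla^2F(\theta)u-\|J(\theta)u\|^2\bigr|\le\tfrac14\|J(\theta)u\|^2+\rho\|u\|^2
\end{align}
for all $u$ and all $\theta\in\mathcal S:=\{\theta:F(\theta)\le F(\theta_0)+\Delta\}$. Finally,
\[ \Gamma\ge\max\{1,\ \sigma^2/\rho\}. \]
\end{assumption}

Lemma~\ref{lem_rho} gives admissible values of $\rho$ whenever the residual $\|x^*(\theta)-x^\dagger\|$ is bounded on $\mathcal S$. In both classes we define
\begin{align}\label{eq_chi}
 \chi:=\min\bigl\{\sqrt\kappa\,(\kappa_f\Gamma)^{1/4},\ \kappa\sqrt{\kappa_f}\bigr\}.
\end{align}
The first term attains the minimum exactly when $\Gamma\le\kappa^2\kappa_f$, and then $\sqrt\Gamma\le\chi$.

As in \cite{ER}, one unit of \emph{work} is one evaluation of $\partial_xg$ or one product with $A$. Products with $B$ or $B^T$ are called \emph{mixed products} and are reported separately. Operations involving only $f$ and $r$, such as evaluating $\nabla f^*$ and $\nabla r^*$, are free unless stated otherwise. Arithmetic is exact, and the constants in the assumptions are known.

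\subsection{Accelerated Gradient Method}
We use the following guarantee for FISTA in its strongly convex form.

\begin{theorem}[From Theorem 4.10, \cite{ChambollePock}]\label{thm_fista}
Let $\Phi_1$ be $\mu_1$-strongly convex with $L_1$-Lipschitz gradient, where $L_1>\mu_1>0$, and let $\Phi_2$ be proper, closed and convex. Each FISTA iteration uses one gradient of $\Phi_1$ and one proximal map of $\Phi_2$. If $w^*$ minimizes $\Phi_1+\Phi_2$, the iterates satisfy
\[ \|w^{(k)}-w^*\|^2\le\frac{2L_1}{\mu_1}\Bigl(1-\sqrt{\mu_1/L_1}\Bigr)^k\|w^{(0)}-w^*\|^2. \]
\end{theorem}

If $L_1=\mu_1$, we apply the theorem with $L_1$ doubled.

\subsection{Hypergradient Approach}
Let Assumption~\ref{ass_nonlinear} hold and fix $\theta$. The scheme of \cite{ER} finds $\wt x$ and $\wt q$ with
\[ \|\wt x-x^*\|\le\delta,\qquad \|\wt A\wt q-(\wt x-x^\dagger)\|\le\delta, \]
where $\wt A,\wt B$ are evaluated at $(\wt x,\theta)$. It returns $\wt h:=\nabla r(\theta)-\wt B^T\wt q$. Put $\wt J:=-\wt A^{-1}\wt B$. The identity $\wt A(\wt J-J)=(B-\wt B)+(A-\wt A)J$ and the formula $\nabla F=\nabla r+J^T(x^*-x^\dagger)$ give the following form of their a priori bound:
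\begin{align}\label{eq_hyper}
 \|\wt J-J\|\le\frac{T(1+\sigma)}{\mu}\,\delta,\qquad
 \|\wt h-\nabla F\|\le\Bigl(2\sigma+\frac{T(1+\sigma)}{\mu}\|x^*-x^\dagger\|\Bigr)\delta.
\end{align}
We start the lower-level solver at $x^\dagger$ and the adjoint solver at $0$. By Theorem~\ref{thm_fista}, the cost is one mixed product and
\begin{align}\label{eq_hypercost}
 \bigO\bigl(\sqrt\kappa\,\log(2\kappa+\kappa\|x^*-x^\dagger\|/\delta)\bigr)
\end{align}
units of work.

\begin{remark}
The number of hypergradients cannot be reduced. Take $A=\mu I$, a least-squares loss and $r=\frac\beta2\|\theta-c\|^2$. Then $\nabla^2F$ can be any symmetric matrix with spectrum in $[\beta,\beta(1+\Gamma)]$. A deterministic method that learns about $B$ only through hypergradients needs order $\sqrt\Gamma$ of them per digit in the worst case \cite{NY}. To beat $\sqrt\kappa\sqrt\Gamma$, a method must avoid spending a full solve on each step.
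\end{remark}

\section{Shifted Adjoint Algorithm}\label{sec_quadratic}
In this section Assumption~\ref{ass_quadratic} holds. We take the adjoint $q$ as the unknown and compute the other variables from it:
\begin{align*}
 x(q):=\nabla f^*(Aq),\qquad \theta(q):=\nabla r^*(B^Tq),\qquad
 \Phi(q):=f^*(Aq)+r^*(B^Tq)-b^Tq.
\end{align*}
For the least-squares loss, $x(q)=x^\dagger+Aq$. The adjoint equation $Aq=\nabla f(x(q))$ holds for every $q$, with no linear solve. What remains is the lower-level residual, and this is the gradient of the smooth, strongly convex function $\Phi$:
\begin{align*}
 \nabla\Phi(q)=Ax(q)+B\theta(q)-b=\partial_xg(x(q),\theta(q)).
\end{align*}

\begin{lemma}[A posteriori bound]\label{lem_dual}
Under Assumption~\ref{ass_quadratic}, every $q\in\R^d$ satisfies
\begin{align}\label{eq_gap}
 F(\theta(q))-\Fmin\le\frac{L_f}{2}\|A^{-1}\nabla\Phi(q)\|^2\le\frac{L_f}{2\mu^2}\|\nabla\Phi(q)\|^2.
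\end{align}
The minimizer $q^*$ of $\Phi$ satisfies $\|Aq^*\|^2\le2L_f\Fmin$.
\end{lemma}
\begin{proof}
Since $Ax^*(\theta)+B\theta=b$, for all $\theta$ and $q$ we have
\[
 F(\theta)+\Phi(q)=\bigl[f(x^*(\theta))+f^*(Aq)-(Aq)^Tx^*(\theta)\bigr]
 +\bigl[r(\theta)+r^*(B^Tq)-(B^Tq)^T\theta\bigr].
\]
Both brackets are nonnegative, so $-\Phi(q)\le\Fmin$. Now take $\theta=\theta(q)$ and write $x^*=x^*(\theta(q))$. The second bracket vanishes. The first equals
\[ f(x^*)-f(x(q))-\nabla f(x(q))^T(x^*-x(q))\le\tfrac{L_f}{2}\|x(q)-x^*\|^2. \]
As $x(q)-x^*=A^{-1}\nabla\Phi(q)$, this proves \eqref{eq_gap}.

In particular $\theta(q^*)$ is optimal and $x(q^*)=x^*(\theta(q^*))$. Since $f,r\ge0$,
\[ \|Aq^*\|^2=\|\nabla f(x(q^*))\|^2\le2L_ff(x(q^*))\le2L_f\Fmin. \qedhere \]
\end{proof}

The condition number of $\Phi$ is at most $\kappa^2\kappa_f+\Gamma$. Preconditioning with $A^{-1}$ reduces the first term to $\kappa_f$ and leaves the second unchanged. It is enough to reduce the first term to order $\Gamma$, and this is cheaper. Set
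\begin{align}\label{eq_shift}
 t:=\mu\sqrt{\Gamma/\kappa_f}\ge\mu,\qquad \ell:=\bigl\lceil\sqrt{1+L/t}\,\bigr\rceil.
\end{align}
Let $\pi$ be the Chebyshev polynomial of degree $\ell$ for $[t,L+t]$, normalized by $\pi(0)=1$. On that interval $|\pi|\le2\exp(-2\ell/\sqrt{1+L/t})\le\frac12$. So the polynomial $p(\lambda):=(1-\pi(\lambda+t))/(\lambda+t)$ has degree $\ell-1$ and satisfies
\begin{align}\label{eq_poly}
 \tfrac12\le(\lambda+t)\,p(\lambda)\le\tfrac32\qquad(0\le\lambda\le L).
\end{align}

\begin{algorithm}[ht]
\caption{Shifted adjoint method}\label{alg_dual}
\begin{algorithmic}[1]
\Require iteration count $K$
\State Let $P:=p(A)$, which is applied using $\ell-1$ products with $A$.
\State Run $K$ iterations of FISTA on $\Psi(w):=\Phi(Pw)$ from $w^{(0)}=0$, using
\[ q=Pw,\qquad \nabla\Psi(w)=P\,\partial_xg(x(q),\theta(q)). \]
\State Return $\wt\theta:=\theta(Pw^{(K)})$.
\end{algorithmic}
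\end{algorithm}

\begin{theorem}[Quadratic lower levels]\label{thm_upper}
Suppose Assumptions~\ref{ass_basic} and~\ref{ass_quadratic} hold and $0<\eps\le\frac12$. A point with $F(\wt\theta)\le(1+\eps)\Fmin$ can be computed at the following cost.
\begin{enumerate}
 \item[(a)] If $\Gamma\le\kappa^2\kappa_f$, Algorithm~\ref{alg_dual} uses
 \[ \bigO\bigl(\sqrt\kappa\,(\kappa_f\Gamma)^{1/4}\log(\Gamma/\eps)\bigr)\text{ work}
 \quad\text{and}\quad \bigO\bigl(\sqrt\Gamma\log(\Gamma/\eps)\bigr)\text{ mixed products.} \]
 \item[(b)] For every $\Gamma$, if mixed products are free, $\bigO(\kappa\sqrt{\kappa_f}\log(\kappa\kappa_f/\eps))$ work suffices.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $f^*$ is $1/L_f$-strongly convex with $1/\mu_f$-Lipschitz gradient, and $r^*$ is convex with $1/\beta$-Lipschitz gradient.

(a) By \eqref{eq_poly} and $t\ge\mu$, the spectrum of $AP$ lies in $[\mu/(4t),3/2]$, and $\|P\|\le3/(2t)$. Hence $\Psi$ is strongly convex with modulus
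\[ \frac{\mu^2}{16t^2L_f}=\frac1{16\Gamma\mu_f}, \]
and its gradient is Lipschitz with constant
\[ \frac{9}{4\mu_f}+\frac{9\Bmax^2}{4t^2\beta}\le\frac{9}{4\mu_f}+\frac{9\Gamma\mu^2}{4t^2L_f}=\frac{9}{2\mu_f}. \]
The ratio of these two bounds is $72\Gamma$. Put $\eta:=\sqrt\eps/(72\Gamma)$. By Theorem~\ref{thm_fista}, $K=\bigO(\sqrt\Gamma\log(\Gamma/\eps))$ iterations give $\|w^{(K)}-w^*\|\le\eta\|w^*\|$, where $Pw^*=q^*$. Lemma~\ref{lem_dual} gives $\|w^*\|\le(4t/\mu)\sqrt{2L_f\Fmin}$. For $q=Pw^{(K)}$ it follows that
\[
 \|A^{-1}\nabla\Phi(q)\|=\|(AP)^{-1}\nabla\Psi(w^{(K)})\|
 \le\Bigl(\frac{4t}{\mu}\Bigr)^2\frac{9\eta}{2\mu_f}\sqrt{2L_f\Fmin}
 =\frac{72\Gamma\eta}{L_f}\sqrt{2L_f\Fmin}.
\]
By \eqref{eq_gap}, the gap is at most $(72\Gamma\eta)^2\Fmin=\eps\Fmin$. Each iteration uses two mixed products and $2\ell$ units of work. Since $t\le L$, we have $\ell=\bigO(\sqrt{L/t})=\bigO(\sqrt\kappa\,(\kappa_f/\Gamma)^{1/4})$.

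(b) Split $\Phi=\Phi_1+\Phi_2$ with $\Phi_2(q):=r^*(B^Tq)$. The proximal map of $\Phi_2$ does not involve $A$. The function $\Phi_1$ has constants $\mu_1=\mu^2/L_f$ and $L_1=L^2/\mu_f$, with ratio $\kappa^2\kappa_f$. Put $\eta:=\sqrt\eps/(4\kappa^2\kappa_f)$. Within the stated work, FISTA started at $0$ finds $q$ with $\|q-q^*\|\le\eta\|q^*\|$.

Take one proximal gradient step with stepsize $1/L_1$ from $q$ to $q^+$, so that
\[ \nabla\Phi_1(q)+\nabla\Phi_2(q^+)=L_1(q-q^+). \]
This step is nonexpansive and fixes $q^*$. Therefore
\[ \|\nabla\Phi(q^+)\|\le2L_1\|q^+-q\|\le4L_1\eta\|q^*\|\le\frac{4L_1\eta}{\mu}\sqrt{2L_f\Fmin}. \]
By \eqref{eq_gap}, the gap of $\theta(q^+)$ is at most $(4\kappa^2\kappa_f\eta)^2\Fmin=\eps\Fmin$.
\end{proof}

\begin{remark}
For the least-squares loss, the work in part (b) is $\bigO(\kappa\log(\kappa/\eps))$, whatever $n$, $B$ and $\beta$ are. This is the order of work that gradient descent needs for a \emph{single} lower-level solve. The proximal steps may need many mixed products, so part (b) is relevant when products with $A$ dominate the cost.
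\end{remark}

\section{Complexity analysis for nonlinear lower levels}\label{sec_nonlinear}
We now let Assumption~\ref{ass_nonlinear} hold. Write $\mathcal T$ for the second derivative of $\partial_xg$ at $(x^*(\theta),\theta)$. Differentiating $\partial_xg(x^*(\theta),\theta)=0$ twice gives
\begin{align}\label{eq_second}
 \partial^2x^*(\theta)[u,v]=-A^{-1}\mathcal T[(Ju,u),(Jv,v)].
\end{align}
So $J$ is Lipschitz with constant $L_J:=T(1+\sigma^2)/\mu$.

Given a target $\eps>0$, set
\[ \beta:=4\rho,\qquad \tau:=\frac{\eps}{10\sqrt\rho},\qquad
 M:=\bigl\lceil\tfrac12\log_2(2\Gamma)\bigr\rceil,\qquad \eta:=\frac{2^{-M}\tau}{20}\le\frac{\tau}{40}. \]
At the current point $\theta$, we use \eqref{eq_hyper} to find $\wt x$ with $\|\wt J-J(\theta)\|\le\sqrt\beta/40$. This defines
\[ H:=\wt J^T\wt J+\beta I,\qquad \beta I\preceq H\preceq2\beta\Gamma I. \]
The matrix $H$ is never formed. The routine $\textsc{Step}(u)$ returns vectors $v,w$ with
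\begin{align}\label{eq_step}
 \|v-\nabla F(\theta+u)-\beta u\|\le\sqrt\beta\,\eta,\qquad
 \|w-H^{-1}v\|_H\le\tfrac1{20}\|v\|_{H^{-1}}.
\end{align}
It obtains $v$ from one inexact hypergradient and $w$ from Theorem~\ref{thm_upper}.

\begin{algorithm}[ht]
\caption{Gauss--Newton method with shifted adjoint steps}\label{alg_gn}
\begin{algorithmic}[1]
\State $\theta:=\theta_0$.
\Loop
 \State Compute $\wt x$ at $\theta$, which defines $H$. Set $(v,w):=\textsc{Step}(0)$ and $\nu:=\sqrt{v^Tw}$.
 \State If $\nu\le\tau$, leave the loop. Otherwise replace $\theta$ by $\theta-\tau w/(2\nu)$.
\EndLoop
\State Set $u_0:=0$. For $j=0,\dots,M-1$, set $(v_j,w_j):=\textsc{Step}(u_j)$ and $u_{j+1}:=u_j-w_j$.
\State Return $\wt\theta:=\theta+u_M$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Nonlinear lower levels]\label{thm_nonlinear}
Suppose Assumptions~\ref{ass_basic} and~\ref{ass_nonlinear} hold, $\eps^2\le\rho\Delta$ and $3L_J\eps\le\rho^{3/2}$. Then Algorithm~\ref{alg_gn} returns a point with $\|\nabla F(\wt\theta)\|\le\eps$ using
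\[ \bigO\Bigl(\chi\Lambda\Bigl(\frac{\rho\Delta}{\eps^2}+\Lambda\Bigr)\Bigr) \]
work, where $\chi=\min\{\sqrt\kappa\,\Gamma^{1/4},\kappa\}$ and
\[ \Lambda:=\log\bigl(2+L+\mu^{-1}+\Bmax+T+\rho+\rho^{-1}+\Gamma+\Delta+\eps^{-1}+\|x^*(\theta_0)-x^\dagger\|\bigr). \]
The same bound holds for the number of evaluations of $\nabla r$ and, if $\Gamma\le\kappa^2$, for the number of mixed products.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm_nonlinear}}
\begin{lemma}\label{lem_step}
Given $v$, a vector $w$ as in \eqref{eq_step} can be found with $\bigO(\chi\log(2\kappa\Gamma))$ work. If $\Gamma\le\kappa^2$, this also bounds the number of mixed products.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm_upper} with matrices $\wt A,\wt B$, with $b=0$, with loss $\frac12\|x\|^2$ and with regularizer $\frac\beta2\|w-v/\beta\|^2$. Use part (a) if $\Gamma\le\kappa^2$ and part (b) otherwise. The objective is
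\[ \tfrac12w^THw-v^Tw+\|v\|^2/(2\beta). \]
Its optimality gap is $\frac12\|w-H^{-1}v\|_H^2$, and its minimum is at most $\|v\|^2/(2\beta)\le\Gamma\|v\|_{H^{-1}}^2$. Relative accuracy $1/(800\Gamma)$ therefore suffices.
\end{proof}

\begin{lemma}\label{lem_ellipsoid}
Under the hypotheses of Theorem~\ref{thm_nonlinear}, let $F(\theta)\le F(\theta_0)$, $\|u\|_H\le3\tau$ and $\nabla F(\theta)^Tu\le4\tau^2$. Then
\begin{gather}
 0.6H\preceq\nabla^2F(\theta+su)+\beta I\preceq1.4H\qquad(0\le s\le1),\label{eq_sandwich}\\
 F(\theta+u)\le F(\theta)+\nabla F(\theta)^Tu+0.7\|u\|_H^2.\label{eq_descent}
\end{gather}
\end{lemma}
\begin{proof}
Suppose first that $\theta+su\in\mathcal S$. Put $J':=J(\theta+su)$ and $H':=J'^TJ'+\beta I$. The condition $3L_J\eps\le\rho^{3/2}$ gives
\[ \|J'-\wt J\|\le\frac{3L_J\tau}{\sqrt\beta}+\frac{\sqrt\beta}{40}\le\frac{\sqrt\beta}{20}. \]
By the triangle inequality, $0.95\|z\|_H\le\|z\|_{H'}\le1.05\|z\|_H$ for all $z$. Since $\beta=4\rho$, condition \eqref{eq_rho} says that $\frac34H'\preceq\nabla^2F(\theta+su)+\beta I\preceq\frac54H'$. This proves \eqref{eq_sandwich} at $s$.

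Let $\bar s\in[0,1]$ be maximal such that $\theta+su\in\mathcal S$ for all $s\in[0,\bar s]$. Taylor's theorem and $\tau^2\le\Delta/100$ give
\[ F(\theta+\bar su)\le F(\theta)+\bar s\,\nabla F(\theta)^Tu+0.7\bar s^2\|u\|_H^2\le F(\theta_0)+11\tau^2<F(\theta_0)+\Delta. \]
By continuity $\bar s=1$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_nonlinear}]
\emph{The loop.} By \eqref{eq_step}, we have $\|v-\nabla F(\theta)\|_{H^{-1}}\le\eta$ and $\nu^2\ge0.95\|v\|_{H^{-1}}^2$. Also $\|w\|_H\le1.05\|v\|_{H^{-1}}\le1.08\nu$. If $\nu>\tau$, the step $u=-\tau w/(2\nu)$ thus satisfies
\[ \|u\|_H\le0.54\tau,\qquad \nabla F(\theta)^Tu\le-\tfrac12\tau\nu+0.54\tau\eta\le-0.48\tau^2. \]
By induction and \eqref{eq_descent}, each such step lowers $F$ by at least $\tau^2/4$. So there are at most $4\Delta/\tau^2=400\rho\Delta/\eps^2$ of them.

\emph{The final phase.} On leaving the loop, $\|\nabla F(\theta)\|_{H^{-1}}\le1.1\tau$. By Lemma~\ref{lem_ellipsoid}, the bound \eqref{eq_sandwich} then holds on the whole ellipsoid $\|u\|_H\le3\tau$. Put $y_j:=\nabla F(\theta+u_j)+\beta u_j$ and $\gamma_j:=\|y_j\|_{H^{-1}}$. We claim that
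\[ \|u_j\|_H\le3\tau,\qquad \gamma_j\le1.1\tau2^{-j}+3\eta\qquad(0\le j\le M). \]
This holds for $j=0$. Suppose it holds up to some $j<M$. Since $\|w_i\|_H\le1.05(\gamma_i+\eta)$ and $M\eta\le\tau/40$, summation gives $\|u_{j+1}\|_H\le2.31\tau+4.2M\eta\le3\tau$. Therefore $y_{j+1}=y_j-\bar Hw_j$ for an averaged Hessian with $0.6H\preceq\bar H\preceq1.4H$. By \eqref{eq_step}, $\|w_j-H^{-1}y_j\|_H\le0.05\gamma_j+1.05\eta$. Hence
\[ \gamma_{j+1}\le0.4\gamma_j+1.4(0.05\gamma_j+1.05\eta)\le\tfrac12\gamma_j+\tfrac32\eta, \]
which proves the claim. In particular $\gamma_M\le1.25\tau2^{-M}$, and
\[ \|\nabla F(\wt\theta)\|\le\|y_M\|+\beta\|u_M\|\le\sqrt{2\beta\Gamma}\,\gamma_M+3\sqrt\beta\,\tau\le4.25\sqrt\beta\,\tau<\eps. \]

\emph{The cost.} There are at most $400\rho\Delta/\eps^2+1+M$ calls of \textsc{Step}. Every point visited is within distance $(4\Delta/\tau^2+1)\,3\tau/\sqrt\beta$ of $\theta_0$, and $x^*$ is $\sigma$-Lipschitz. By \eqref{eq_hyper} and \eqref{eq_hypercost}, each $\wt x$ and each $v$ then costs $\bigO(\sqrt\kappa\,\Lambda)$ work. Since $\sqrt\kappa\le\chi$ and $M=\bigO(\Lambda)$, Lemma~\ref{lem_step} completes the count.
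\end{proof}

\subsection{Specialized bounds}\label{sec_special}
The next lemma expresses $\rho$ through the training residual.

\begin{lemma}\label{lem_rho}
Let $f,g,r$ be as in Assumption~\ref{ass_nonlinear}. Let $\omega\ge0$ satisfy $T\|x^*(\theta)-x^\dagger\|/\mu\le\omega$ on $\mathcal S$. Then \eqref{eq_rho} holds with
\begin{enumerate}
 \item[(i)] $\rho=L_r+\omega(1+\sigma^2)$ in all cases;
 \item[(ii)] $\rho=L_r+\omega+4\omega^2$ if $g(\cdot,\theta)$ is quadratic for each $\theta$;
 \item[(iii)] $\rho=L_r+\omega$ if $\omega\le\frac14$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $q:=A^{-1}(x^*-x^\dagger)$, so that $T\|q\|\le\omega$. By \eqref{eq_second},
\[ u^T\nabla^2Fu-\|Ju\|^2=u^T\nabla^2r\,u-q^T\mathcal T[(Ju,u),(Ju,u)]. \]
The last term has modulus at most $\omega(\|Ju\|^2+\|u\|^2)$, which gives (i) and (iii). In case (ii), $\mathcal T[(Ju,0),(Ju,0)]=0$. The modulus is then at most $\omega(2\|Ju\|\|u\|+\|u\|^2)\le\frac14\|Ju\|^2+(4\omega^2+\omega)\|u\|^2$.
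\end{proof}

To compare with the literature, take $L=\Bmax=1$ and $T,L_r\le1$, so that $\sigma=\kappa$. Let $R$ bound $\|x^*(\theta)-x^\dagger\|$ on $\mathcal S$. For $\eps$ as in Theorem~\ref{thm_nonlinear} we obtain the following bounds. In every row $\Gamma\le\kappa^2$, so mixed products are included.
\begin{center}
\begin{tabular}{llccl}
\hline
Lower level & Residual & $\rho$ & $\Gamma$ & Cost\\
\hline
nonlinear & $R\le1$ & $3\kappa^3$ & $1$ & $\tO(\kappa^{7/2}\Delta/\eps^2)$\\
quadratic in $x$ & $\kappa^{-1}\le R\le1$ & $6\kappa^2R^2$ & $R^{-2}$ & $\tO(\kappa^{5/2}R^{3/2}\Delta/\eps^2)$\\
nonlinear & $R\le1/(4\kappa)$ & $2$ & $\kappa^2$ & $\tO(\kappa\Delta/\eps^2)$\\
jointly quadratic & arbitrary & $1$ & $\kappa^2$ & $\tO(\kappa\Delta/\eps^2)$\\
\hline
\end{tabular}
\end{center}
The first row is the known general rate. In the last two rows $\|\nabla^2F\|=\bigO(\kappa^2)$ on $\mathcal S$. There, hypergradient descent with accelerated inner solves has exponent $5/2$ in $\kappa$, and accelerating the upper level as in \cite{CarmonAcc,DrusvyatskiyPaquette} gives $3/2$. Theorem~\ref{thm_lower_nc} shows that the exponent $1$ in the last row is optimal for deterministic algorithms.

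\section{Lower bounds}\label{sec_lower}
The algorithms below may query arbitrary vectors and perform arbitrary computations between queries. They know $B$ and $f$ completely. As usual, they must succeed in every dimension.

\begin{theorem}[Strongly convex upper level]\label{thm_lower}
Let $\kappa\ge100$, $\kappa_f\ge1$, $\Gamma\ge\max\{100,\kappa_f\}$ and $0<\eps\le(\kappa\kappa_f)^{-10}$. Consider a randomized algorithm that knows $B,b,f,r$ and uses at most $W$ units of work. Suppose that on every problem satisfying Assumptions~\ref{ass_basic} and~\ref{ass_quadratic} with these parameters, it returns $\wt\theta$ with $F(\wt\theta)\le(1+\eps)\Fmin$ with probability at least $\frac12$. Then
\[ W=\Omega(\chi\log(1/\eps)). \]
\end{theorem}

With Theorem~\ref{thm_upper}, the optimal work in this range is $\Theta(\chi\log(1/\eps))$. The choice $\kappa_f=\Gamma$ gives $\chi=\sqrt{\kappa\Gamma}$. So the improvement is lost for badly conditioned losses, even with randomization.

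\begin{theorem}[Nonconvex upper level]\label{thm_lower_nc}
There is an absolute constant $c_0>0$ with the following property. Let $\kappa,\Gamma\ge100$, $\rho,\Delta>0$ and $0<\eps^2\le c_0\rho\Delta$. Suppose a deterministic algorithm returns $\wt\theta$ with $\|\nabla F(\wt\theta)\|\le\eps$ on every problem satisfying Assumptions~\ref{ass_basic} and~\ref{ass_nonlinear} with these parameters and with $T=0$, $L_r=\rho$. Then on some such problem, its work plus its number of evaluations of $(r,\nabla r)$ is
\[ \Omega(\chi\rho\Delta/\eps^2). \]
\end{theorem}

\subsection{Proofs of Theorems~\ref{thm_lower} and~\ref{thm_lower_nc}}
Decreasing $\Gamma$ shrinks the problem class. We may therefore replace $\Gamma$ by $\min\{\Gamma,\kappa^2\kappa_f/9\}$, which changes $\chi$ by a factor of at most $\sqrt3$. Then $\chi=\sqrt\kappa\,(\kappa_f\Gamma)^{1/4}\ge30$. Multiplying $g$ by a constant changes none of the parameters in the theorems, so we take $L=3$ and $\mu=3/\kappa$. With $t$ from \eqref{eq_shift},
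\begin{align}\label{eq_params}
 \mu\le t\le1,\qquad h_0:=\frac{10t}{\Gamma}=\frac{30}{\chi^2}\le\frac{t}{10}.
\end{align}

For a symmetric $D\in\R^{n\times n}$ with $\|D\|\le1$, take $d=2n$, $b=0$ and the quadratic $g$ given by
\begin{align}\label{eq_gadget}
 A=\begin{pmatrix}\mu I+D^2&\sqrt t\,D\\ \sqrt t\,D&(\mu+t)I\end{pmatrix},\qquad
 B=-\mu\sqrt\Gamma\begin{pmatrix}0\\I\end{pmatrix}.
\end{align}
Take the loss $f(x_1,x_2):=\frac12\|x_1\|^2+\frac1{2\kappa_f}\|x_2\|^2$. Neither $B$ nor $f$ depends on $D$.

\begin{lemma}\label{lem_gadget}
This construction has $\mu I\preceq A\preceq3I$ and $L_f\sigma^2=\Gamma$. One unit of work can be simulated by two products with $D$. Moreover,
\[ f(x^*(\theta))=\tfrac12\theta^T\varphi(D^2)\theta,\qquad
 \varphi(h):=\Gamma\,\frac{th+(\mu+h)^2/\kappa_f}{(\mu+t+h)^2}. \]
\end{lemma}
\begin{proof}
We have $L_f=1$, $\sigma=\sqrt\Gamma$ and $A=\mu I+C^TC$ with $C=(D,\ \sqrt t\,I)$. This gives the first three claims. The blocks of $A$ commute, and its block determinant is $\mu((\mu+t)I+D^2)$. Hence
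\[ x^*(\theta)=\sqrt\Gamma\begin{pmatrix}-\sqrt t\,D\\ \mu I+D^2\end{pmatrix}\bigl((\mu+t)I+D^2\bigr)^{-1}\theta, \]
and the formula for $\varphi$ follows.
\end{proof}

\begin{lemma}\label{lem_approx}
Let $\psi(\xi):=1/(1+\varphi(\xi^2))$. Let $\delta_k$ be its error of best uniform approximation on $[-1,1]$ by polynomials of degree at most $k$. Then
\[ \delta_k\ge\frac{1}{\kappa^2\kappa_f}\exp\bigl(-6(k+4)/\chi\bigr). \]
\end{lemma}
\begin{proof}
We have $\psi(\xi)=(\mu+t+\xi^2)^2/N(\xi^2)$, where
\[ N(h):=(\mu+t+h)^2+\Gamma th+\frac{\Gamma}{\kappa_f}(\mu+h)^2. \]
By \eqref{eq_params} and $\Gamma\ge100$,
\[ N(-h_0)\le4t^2-10t^2+\frac{\Gamma}{\kappa_f}\max\{\mu^2,h_0^2\}\le-5t^2. \]
Since $N(0)>0$, there is $h_1\in(0,h_0)$ with $N(-h_1)=0$. Also $0<N\le6\Gamma$ on $[0,1]$.

Let $p_k$ be the best approximation, and put $S(\xi):=(\mu+t+\xi^2)^2-N(\xi^2)p_k(\xi)$. This polynomial has degree at most $k+4$, and $|S|\le6\Gamma\delta_k$ on $[-1,1]$. Bernstein's growth inequality gives
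\[ |S(iy)|\le6\Gamma\delta_k\bigl(y+\sqrt{1+y^2}\bigr)^{k+4}\le6\Gamma\delta_ke^{(k+4)y}\qquad(y\ge0). \]
At $y=\sqrt{h_1}\le6/\chi$, the left side equals $(\mu+t-h_1)^2\ge0.81t^2$. The claim follows from $t^2/\Gamma=9/(\kappa^2\kappa_f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Use \eqref{eq_gadget} with $r(\theta)=\frac12\|\theta-c\|^2$ and $\|c\|=1$. Then $\beta=1$, the minimizer is $\theta^*=\psi(D)c$, and $\Fmin\le F(0)=\frac12$. By strong convexity, success requires
\begin{align}\label{eq_success}
 \|\wt\theta-\theta^*\|^2\le\eps.
\end{align}
By Lemma~\ref{lem_gadget}, we may regard the algorithm as making $k:=2W$ products with $D$.

\emph{The random instance.} By Chebyshev's alternation theorem, $\psi-p_k$ takes the values $\pm\delta_k$ alternately at points $\xi_0<\dots<\xi_{k+1}$ of $[-1,1]$. The divided difference on these points provides weights $a_i>0$ with $\sum_ia_i=1$ and $\sum_i(-1)^ia_ip(\xi_i)=0$ whenever $\deg p\le k$. For every such $p$, the Cauchy--Schwarz inequality gives
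\begin{align}\label{eq_l2}
 \sum_ia_i(\psi-p)(\xi_i)^2\ge\Bigl(\sum_i(-1)^ia_i(\psi-p_k)(\xi_i)\Bigr)^2=\delta_k^2.
\end{align}
Let $D_0$ be the direct sum of $m:=40(k+1)^2$ copies of $\operatorname{diag}(\xi_i)$. Let $V$ be the coordinate space of the first copy, and $e:=(\sqrt{a_i})_i\in V$. Draw a Haar orthogonal matrix $U$, and set $D:=UD_0U^T$ and $c:=Ue$.

\emph{What the algorithm can reach.} Fix its internal randomness. We reveal $U$ gradually. At each stage, $U^T$ has been revealed on a subspace $E$ that contains $c$ and all queries and answers so far. Given this information, $U$ is uniform among the orthogonal matrices that agree with it. Initially $E=\spn\{c\}$.

If the next query $y$ is not in $E$, let $y'$ be its normalized component orthogonal to $E$. Then $U^Ty'$ is uniform on the unit sphere of $(U^TE)^\perp$. We generate it by projecting a new standard Gaussian vector $z_i$ onto that space and normalizing. Now $U^Ty$ is known, and we answer the query by revealing the image under $U$ of the known vector $D_0U^Ty$. Both steps preserve conditional uniformity. The first enlarges $U^TE$ by $z_i$, and the second by $D_0$ applied to an element of $U^TE$.

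We treat the output as one more query, left unanswered. Induction gives
\[ U^T\wt\theta\in\mathcal K+\mathcal R,\qquad
 \mathcal K:=\spn\{D_0^je\},\qquad \mathcal R:=\spn\{D_0^jz_i\}, \]
where $0\le j\le k$, $1\le i\le k+1$, and the $z_i$ are independent standard Gaussian vectors.

\emph{The random directions do not help.} Write $\Pi$ for orthogonal projections. The law of $\mathcal R$ is invariant under permutations of the $m$ copies, and $\dim\mathcal R\le(k+1)^2$. So $\mathbb E\tr(\Pi_V\Pi_{\mathcal R})\le1/40$. By Markov's inequality, $\|\Pi_V\Pi_{\mathcal R}\|\le\frac12$ with probability at least $0.9$. On this event, all $v\in V$ and $y\in\mathcal R$ satisfy
\[ \|v-y\|^2\ge\|v\|^2-\|v\|\|y\|+\|y\|^2\ge\tfrac34\|v\|^2. \]
Both $\mathcal K$ and $U^T\theta^*=\psi(D_0)e$ lie in $V$, and their distance is at least $\delta_k$ by \eqref{eq_l2}. Hence $\|\wt\theta-\theta^*\|^2\ge\frac34\delta_k^2$ with probability at least $0.9$.

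Since \eqref{eq_success} holds with probability at least $\frac12$, we must have $\frac34\delta_k^2\le\eps$. Lemma~\ref{lem_approx} and $\eps\le(\kappa\kappa_f)^{-10}$ now give
\[ \frac{12(2W+4)}{\chi}\ge\log\frac{3}{4\eps\kappa^4\kappa_f^2}\ge\frac12\log\frac1\eps. \]
As $\chi\ge30$ and $\log(1/\eps)\ge46$, this implies $W\ge\chi\log(1/\eps)/60$.
\end{proof}

The nonconvex bound needs a long chain whose two ends are strongly coupled.

\begin{lemma}\label{lem_chain}
For every integer $k\ge1$ there is a symmetric tridiagonal matrix $D_1$ of order $2k+1$ with $\|D_1\|\le1$ and the following properties. Its kernel is spanned by a unit vector $z$ whose first and last entries are equal and at least $1/\sqrt3$. Every nonzero eigenvalue of $D_1^2$ is at least $1/(12k^2)$.
\end{lemma}
\begin{proof}
Give the nodes $0,\dots,k$ of a path the masses $m_0=m_k=k$, and $m_i=1$ otherwise. The total mass is $3k-1$. For $y\in\R^{k+1}$ put $\bar y_i:=y_i/\sqrt{m_i}$, and define
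\[ (Ey)_i:=\tfrac12(\bar y_i-\bar y_{i-1})\qquad(1\le i\le k). \]
Then $\|E\|\le1$, and $\ker E$ is spanned by $(\sqrt{m_i})_i$. In particular $E$ has full row rank. If $y\perp\ker E$, then $\sum_im_i\bar y_i=0$. Hence
\[ \max_i|\bar y_i|\le\sum_i|\bar y_i-\bar y_{i-1}|\le2\sqrt k\,\|Ey\|,\qquad\text{so}\qquad\|y\|^2\le12k^2\|Ey\|^2. \]
Take $D_1=\left(\begin{smallmatrix}0&E^T\\E&0\end{smallmatrix}\right)$, with nodes and edges ordered alternately along the path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower_nc}]
Rescaling $\theta$ leaves $\kappa$, $\Gamma$, $\Delta$ and $\eps^2/\rho$ unchanged, so we may take $\rho=2$. Use \eqref{eq_gadget} with $\kappa_f=1$, which is the least-squares loss with $x^\dagger=0$. Then $t\ge10\mu$, $\varphi(0)=t^2/(\mu+t)^2\le1$, and $\varphi(h)\ge\Gamma h/(\mu+t+h)$ for $h\ge0$. With \eqref{eq_params} this gives
\begin{align}\label{eq_stiff}
 \varphi(h)-\varphi(0)\ge7\qquad(h\ge h_0).
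\end{align}
Apply Lemma~\ref{lem_chain} with $k:=\lfloor\chi/19\rfloor\ge1$, so that $1/(12k^2)\ge h_0$. Let $D_0$ be the direct sum of $m$ copies of $D_1$, of order $n_0:=m(2k+1)$, where $m$ is chosen below. By \eqref{eq_stiff}, each block of $Q:=\varphi(D_0^2)-\varphi(0)I$ vanishes on $z$ and has eigenvalues at least $7$ on $z^\perp$.

\emph{The nonconvex term.} Fix a smooth nondecreasing function $s$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth, nonnegative, nondecreasing function $\zeta$ whose derivative has compact support and equals $1$ on $[-1,2]$. For $y\in\R^{n_0}$, let $u_i$ and $v_i$ be the first and last coordinates of block $i$, and put $v_0:=1$. Define
\[ G(y):=a\sum_{i=1}^m\Bigl(\int_0^{-u_i}s(\xi)\,d\xi-s(v_{i-1})\zeta(u_i)\Bigr),\qquad F_0(y):=\tfrac12y^TQy+G(y). \]
The summands depend on disjoint sets of variables. So there is an absolute constant $a\in(0,1]$ for which $\|\nabla^2G\|\le1$ and every partial derivative of $G$ lies in $[-\frac12,0]$. Also $F_0(0)-\inf F_0\le m\sup\zeta$.

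We claim that
\begin{align}\label{eq_large}
 \|\nabla F_0(y)\|>a/2\qquad\text{whenever }v_m<1.
\end{align}
Suppose not, and let $j\ge1$ be the first index with $v_j<1$. Then $s(v_{j-1})=1$. Block $j$ of $Qy=\nabla F_0(y)-\nabla G(y)$ has norm at most $2$. So block $j$ of $y$ is within $2/7$ of $\spn\{z\}$, which gives $|u_j-v_j|<1$ and hence $u_j<2$. It follows that
\[ \partial_{u_j}G=-a\bigl(s(-u_j)+\zeta'(u_j)\bigr)\le-a,\qquad \partial_{v_j}G\le0. \]
The derivative of $F_0$ along the copy of $z$ in block $j$ is therefore at most $-a/\sqrt3$. This contradiction proves \eqref{eq_large}.

\emph{The instance.} Put $\lambda:=2\eps/a$ and $m:=\lfloor\Delta/(\lambda^2\sup\zeta)\rfloor$. If $c_0$ is small enough, then $m\ge1$ and $m=\Omega(\Delta/\eps^2)$. For a matrix $U\in\R^{2n_0\times n_0}$ with orthonormal columns, take $\theta_0=0$ and
\[ D:=UD_0U^T,\qquad r(\theta):=-\tfrac12\varphi(0)\|\theta\|^2+\lambda^2G(U^T\theta/\lambda). \]
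By Lemma~\ref{lem_gadget}, $F(\theta)=\lambda^2F_0(U^T\theta/\lambda)$. The initial gap is at most $\Delta$. We also have $T=0$ and $\|\nabla^2F-J^TJ\|=\|\nabla^2r\|\le2$. Thus the problem belongs to the stated class.

\emph{The rotation.} Call a product with $D$ or an evaluation of $(r,\nabla r)$ an elementary query. If $y$ is supported on the first $j-1$ coordinates, then $D_0y$ and $\nabla G(y)$ are supported on the first $j$.

We choose $U$ while the algorithm runs. At the $j$-th elementary query, choose column $j$ orthogonal to the earlier columns and to the first $j$ queries. All later columns will be orthogonal to these queries too. So the answer depends only on the first $j$ columns and is consistent with the final $U$.

If the algorithm stops after fewer than $n_0$ elementary queries, choose the remaining columns orthogonal to its output as well. The dimension $2n_0$ leaves room for all these choices. The last coordinate of $U^T\wt\theta$ is then zero, and \eqref{eq_large} gives $\|\nabla F(\wt\theta)\|>\eps$. Hence at least $n_0=\Omega(\chi\Delta/\eps^2)$ elementary queries are needed. Each counted operation uses at most two of them.
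\end{proof}

\section{Conclusion}
For the least-squares loss, the optimal worst-case lower-level work in the two classes studied grows with the fourth root of the upper-level condition bound $\Gamma$ until $\Gamma=\kappa^2$. If mixed products are not charged, it then stops growing, up to logarithms in the nonlinear class. The saving comes from replacing most lower-level and adjoint solves by a few iterations on a shifted system.

The results have limits. They are worst-case statements in exact arithmetic with known constants, and we have not tested the algorithms numerically. The bound $\Gamma$ uses $\Bmax/\mu$, which can be much larger than $\|A^{-1}B\|$ on a given problem. For nonlinear lower levels with large residual, we recover the known rate but do not improve it. We have not proved a randomized version of Theorem~\ref{thm_lower_nc}. A natural next step is to choose the shift and $\rho$ adaptively, using the certificate \eqref{eq_gap} and the a posteriori bounds of \cite{ER}.

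\end{document}
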